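# The Average-Cost Loss of Quantized Control under Gaussian Noise Is a Traveling Salesman Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** For uniformly ergodic Markov decision processes that are Lipschitz in a $d$-dimensional action, a policy with $k$ action levels loses $O(k^{-1/d})$ in average cost. The known constant grows with the mixing time, which under additive Gaussian noise can be exponential in the signal-to-noise ratio. We find the right constant for the systems $x_{t+1}=F(x_t,a_t)+\sigma v_t$ in $\mathbb R^n$. The cost is bounded, $F$ stays within $\sigma$ of a given bounded set $\mathsf S$, and both are Lipschitz in the action and measurable in the state. For every $\mathsf S$, the worst-case loss has an exact order in which the mixing time is replaced by $1+\ell/\sigma$, where $\ell$ is the length of a shortest path passing within $\sigma$ of all of $\mathsf S$. The upper bound is attained by rounding, has an absolute constant, and also holds for the normalized discounted cost, uniformly in the discount factor. The lower bound has a constant depending only on $n$ and allows quantizers with memory. For a ball of radius $L\ge\sigma$ the factor has order $(L/\sigma)^n$. A noise density within a factor of two of the Gaussian can instead require exponentially many levels.

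**Index Terms.** Markov decision processes, quantization, average cost, perturbation of Markov chains, traveling salesman problem.

## I. Introduction

Quantizing a control policy introduces a small error at every step. Under the average cost criterion these errors act forever, and they can move the invariant distribution by much more than their own size. The number of bits that a controller must send depends on this amplification.

Saldi, Linder and Yüksel [1] bounded it for models that are Lipschitz in the action and uniformly ergodic at a geometric rate $\kappa$. Once optimized, their bound has order $(1-\kappa)^{-1}k^{-1/d}\log k$. Their running example is the additive-noise system. For scalar Gaussian noise and $|F|\le L$ they obtain
$$1-\kappa=\frac{L}{\sigma\sqrt{2\pi}}\,e^{-2L^2/\sigma^2}.$$
An exponential is unavoidable in $\kappa$, as $F=L\operatorname{sign}(x)$ shows. The lower bound in [1] has order $k^{-1/d}$, but it comes from the one-stage cost and does not measure amplification.

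Later work treats weakly continuous kernels [2], quantized states [3], and Wasserstein continuous kernels [4]. The average-cost rates in [3], [4] depend on an ergodicity, minorization or contraction constant. So do the general perturbation bounds for Markov chains [5], [6], although they remove the factor $\log k$. For finite chains, O'Cinneide [7] showed that relative errors in the transition matrix are amplified by at most a multiple of the number of states, however slow the mixing; see also [8], [9]. This is the closest precedent for our upper bound. It does not apply here, because the state space is a continuum and a shift of a Gaussian has unbounded relative error.

We make two main contributions. (i) We bound the amplification in a Gaussian system by the length, in units of $\sigma$, of a traveling salesman path through the range of $F$. (ii) For every bounded range, we construct a system that attains this bound, up to a constant depending on the state dimension, against all $k$-level policies. In the scalar example of [1], the true factor has order $1+L/\sigma$.

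The answer is not a count of distinguishable states. Two distant points are as bad as the segment between them, and a Cantor set with the covering numbers of a segment is worse by an unbounded factor.

Section II gives the model and the main theorem. Section III proves the upper bound and Section IV the lower bound. Section V shows that the hypotheses of [1] alone allow no polynomial bound, and Section VI concludes. The three longer proofs are in the Appendix.

## II. Markov Decision Processes with Gaussian Noise

Let $\mathsf X=\mathbb R^n$ with the Euclidean norm $|\cdot|$, and let $\mathsf A=[0,1]^d$ with the maximum norm $\|\cdot\|$. The state evolves as
$$x_{t+1}=F(x_t,a_t)+\sigma v_t,\qquad x_0\sim\mu,$$
where the $v_t$ are independent standard Gaussian vectors. Fix a nonempty bounded set $\mathsf S\subset\mathbb R^n$ and constants $K_1,K_2\ge0$. The drift $F$ and the one-stage cost $c$ are Borel functions satisfying the following assumptions.

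- **(a)** $\operatorname{dist}(F(x,a),\mathsf S)\le\sigma$ for all $x,a$.
- **(b)** $0\le c\le1$ and $|c(x,a)-c(x,a')|\le K_1\|a-a'\|$.
- **(c)** $|F(x,a)-F(x,a')|\le\sigma K_2\|a-a'\|$.

By (c), the transition kernel is $K_2$-Lipschitz in the action in total variation. As in [1], no continuity in the state is assumed. The discounted and average costs of a policy $\pi$ are
$$w_\beta(\pi,\mu)=\sum_{t\ge0}\beta^tE\,c(x_t,a_t),\qquad w_A(\pi,\mu)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,c(x_t,a_t).$$

### A. Notation and Conventions

We write $\gamma_m$ for the law $N(m,I)$, and $v$ for a vector with law $\gamma_0$. A scalar standard Gaussian is denoted by $Z$, with density $\varphi$ and distribution function $\Phi$. The first coordinate vector is $e$, and $\operatorname{osc}h=\sup h-\inf h$.

Constants $C$ are absolute, while $C_n,c_n>0$ depend only on $n$. They may change from line to line. We have not optimized them, and the proofs give very large values for $C$ and $1/c_n$. In all proofs we rescale the state so that $\sigma=1$.

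**Definition 1.** Let $\ell$ be the infimum of the lengths of polygonal paths that pass within distance $\sigma$ of every point of $\mathsf S$. The *tour number* of $\mathsf S$ is $\mathcal T=1+\ell/\sigma$.

For a finite set $P$, an *$r$-cluster* is a connected component of the graph that joins points of $P$ at distance at most $r$. By Kruskal's algorithm, the length of a minimum spanning tree is
$$\operatorname{MST}(P)=\int_0^\infty\bigl(\#\{r\text{-clusters}\}-1\bigr)\,dr.\tag{1}$$
A shortest path through $P$ has length between $\operatorname{MST}(P)$ and $2\operatorname{MST}(P)$.

### B. Problem Formulation

Let $\Pi_s$ be the set of stationary, possibly randomized, policies. Each can be realized as $a_t=\mathsf f(x_t,\zeta_t)$ with $\mathsf f$ Borel and the $\zeta_t$ independent and uniform on $[0,1]$ [10, Lemma 1.2]. The *quantized approximation* $\pi^k$ of $\pi\in\Pi_s$ rounds $\mathsf f$ to the nearest center of a grid of $\lfloor k^{1/d}\rfloor^d$ equal cubes. The rounding error is at most $k^{-1/d}$.

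**Definition 2.** A policy is *$k$-level* if each $a_t$ belongs to a list $\Lambda_t$ of $k$ actions, where $\Lambda_t$ is a measurable function of $(x_0,a_0,\dots,x_{t-1},a_{t-1})$ and of a random seed independent of the noise. The choice within $\Lambda_t$ may depend on the seed and on the whole history, including $x_t$. The set of these policies is $\Pi_k$.

This class contains the stationary quantizer policies of [1]. It also contains every causal code that sends one of $k$ symbols per step, with arbitrary memory at both ends. We study the worst-case loss
$$\Delta_k=\sup_{F,c,\mu}\Bigl[\inf_{\pi\in\Pi_k}w_A(\pi,\mu)-\inf_{\pi\in\Pi_s}w_A(\pi,\mu)\Bigr],$$
where the supremum is over models satisfying (a)–(c).

**Theorem 1.** For every nonempty bounded $\mathsf S\subset\mathbb R^n$ and all $\sigma>0$, $K_1,K_2\ge0$ and $d,k\ge1$,
$$c_n\min\bigl\{1,(K_1+K_2\mathcal T)k^{-1/d}\bigr\}\;\le\;\Delta_k\;\le\;C\min\bigl\{1,(K_1+K_2\mathcal T)k^{-1/d}\bigr\}.$$

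**Example 1.** Let $L\ge\sigma$. A ball of radius $L$ has $\mathcal T$ of order $(L/\sigma)^n$, with constants depending on $n$. A path through a grid gives the upper bound. For the lower bound, compare volumes: the $\sigma$-neighborhood of a path of length $\ell$ is covered by at most $1+\ell/\sigma$ balls of radius $2\sigma$.

A segment of length $L$ has $\mathcal T$ of order $L/\sigma$. So does the set of its two endpoints.

**Example 2.** Start from a square of side $L$, and repeatedly replace each square by its four corner squares of one quarter the side. Let $\mathsf S$ be the limiting Cantor set, and let $\sigma=4^{-q}L$ with $q\ge2$. At every scale, the covering numbers of $\mathsf S$ are comparable to those of a segment of length $L$. Nevertheless,
$$\mathcal T\asymp (L/\sigma)\log(L/\sigma).$$
For the upper bound, joining each square to its children costs $O(L)$ per generation. For the lower bound, take on an admissible path one point within $\sigma$ of each square of generation $q-1$. For $1\le j<q$ and $r<4^{-j}L$, these points form at least $4^j$ $r$-clusters. By (1), the path has length at least $\frac9{16}(q-1)L$.

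## III. Rates of Convergence

For a bounded Borel function $h$ on $\mathbb R^n$, put
$$H(m)=E\,h(m+v),\qquad J_m(\theta)=\min\bigl\{E(h(m+v)-\theta)_+,\;E(\theta-h(m+v))_+\bigr\}.$$
The function $J_m$ measures the gap in Jensen's inequality at the level $\theta$:
$$E|h(m+v)-\theta|=|H(m)-\theta|+2J_m(\theta).\tag{2}$$
When $h$ is a value function, we will see that the average of this gap is bounded at each level, whatever the mixing time. The next proposition says how many levels are needed to control $\nabla H$. It is proved in Appendix A.

**Proposition 1.** Let $\mathsf M$ be the set of points within distance $3$ of a polygonal path of length $\ell$, and let $\tau=1+\ell$. For every bounded Borel $h$ there is a measure $\lambda$ on $\mathbb R$ with $\lambda(\mathbb R)\le C\tau$ such that
$$|\nabla H(m)|\le\int J_m\,d\lambda+Ce^{-9\tau^2}\operatorname{osc}h\qquad\text{for all }m\in\mathsf M.$$

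### A. Expected Discounted Cost

For a Borel map $G:\mathsf X\times[0,1]\to\mathbb R^n$, let $P_G$ be the transition kernel of the chain $x_{t+1}=G(x_t,\zeta_t)+\sigma v_t$. Its discounted occupation measure is $\rho_G=(1-\beta)\sum_t\beta^t\mu P_G^t$.

**Theorem 2.** Suppose that $\operatorname{dist}(G,\mathsf S)\le\sigma$ and $|G-\tilde G|\le\delta\sigma$ everywhere. Then, for all $\mu$ and all $\beta\in(0,1)$,
$$\|\rho_G-\rho_{\tilde G}\|_{TV}\le C\mathcal T\delta.\tag{3}$$
Consequently, under (a)–(c), every $\pi\in\Pi_s$ satisfies
$$(1-\beta)\,|w_\beta(\pi,\mu)-w_\beta(\pi^k,\mu)|\le(K_1+CK_2\mathcal T)k^{-1/d}.\tag{4}$$

*Proof.* We may assume $\delta\le1$. Choose a path as in Definition 1 with $\tau=1+\text{length}\le2\mathcal T$. For $s\in[0,1]$, the map $G_s=(1-s)G+s\tilde G$ takes values in the set $\mathsf M$ of Proposition 1.

Fix a Borel function $c_0:\mathsf X\to[0,1]$. Put $P=P_{G_s}$, $\rho=\rho_{G_s}$ and $h=(I-\beta P)^{-1}c_0$. Let $\chi$ be the law of $G_s(x,\zeta)$ when $x\sim\rho$ and $\zeta$ is independent and uniform.

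Gaussian smoothing maps bounded functions to functions with bounded second derivatives. Hence $s\mapsto P_{G_s}$ is continuously differentiable in operator norm. Differentiating the resolvent gives
$$\Bigl|\frac{d}{ds}\rho_{G_s}(c_0)\Bigr|=\beta\,|\rho(\dot Ph)|\le\beta\delta\int|\nabla H|\,d\chi.\tag{5}$$

We claim that
$$\beta\int J_m(\theta)\,\chi(dm)\le1\qquad\text{for every }\theta.\tag{6}$$
This is a discrete version of Tanaka's bound on local time. Since $0\le h\le(1-\beta)^{-1}$, only $\theta$ in this range matters. We have $h-Ph=c_0-(1-\beta)Ph\in[-1,1]$, so Jensen's inequality gives
$$\rho(|h-\theta|)\le1+\rho(|Ph-\theta|)\le1+\chi(|H-\theta|).$$
On the other hand, $\rho\ge\beta\rho P$ and (2) give
$$\rho(|h-\theta|)\ge\beta\,\chi(|H-\theta|)+2\beta\int J_m(\theta)\,\chi(dm).$$
Since $(1-\beta)|H-\theta|\le1$, these two inequalities imply (6).

The diameter of $\mathsf M$ is at most $6\tau$. Thus $|\gamma_m(B)-\gamma_{m'}(B)|\le1-2\Phi(-3\tau)$ for all $m,m'\in\mathsf M$ and Borel $B$. From $h=c_0+\beta Ph$ we obtain
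$$\operatorname{osc}h\le\frac1{2\Phi(-3\tau)}\le Ce^{9\tau^2}.$$
By Proposition 1, Fubini's theorem and (6), the right side of (5) is at most $\delta(\lambda(\mathbb R)+C)\le C\tau\delta$. Integrating over $s$ proves (3).

For (4), the closed-loop drifts of $\pi$ and $\pi^k$ differ by at most $K_2k^{-1/d}$. Their one-stage costs differ by at most $K_1k^{-1/d}$. ∎

### B. Expected Average Cost

A bounded drift $G$ gives a chain that satisfies Doeblin's condition. It therefore has a unique invariant law $\nu_G$, and $\mu P_G^t\to\nu_G$ in total variation. Letting $\beta\to1$ in Theorem 2 gives the following result, which contains the upper bound of Theorem 1.

**Theorem 3.** For $G,\tilde G$ as in Theorem 2, we have $\|\nu_G-\nu_{\tilde G}\|_{TV}\le C\mathcal T\delta$. Under (a)–(c), every $\pi\in\Pi_s$ satisfies
$$|w_A(\pi,\mu)-w_A(\pi^k,\mu)|\le(K_1+CK_2\mathcal T)k^{-1/d}.$$

## IV. Order Optimality

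We construct a system that moves up and down a list of points of $\mathsf S$. A step up from the $i$th point requires a noise excursion of length $R_i$. A drift error $\varepsilon$ then multiplies the probability of that step by about $e^{\varepsilon R_i}$, and these factors compound along the list. The difficulty is to keep the noise from creating shortcuts while making $\sum R_i$ comparable to $\mathcal T$.

The first lemma forces every $k$-level policy to make errors.

**Lemma 1.** Let the noise have a continuous positive density. Let $B\subset\mathbb R^n$ be bounded, and let $\iota:\mathsf X\to\{1,\dots,N\}$ be Borel. There is a Borel map $f:\mathsf X\to\mathsf A$ such that, for every drift with values in $B$, every $\pi\in\Pi_k$, every $t\ge1$ and every $i$,
$$P\bigl(\iota(x_t)=i,\ \|a_t-f(x_t)\|\ge k^{-1/d}/8\bigr)\ge\tfrac12P(\iota(x_t)=i).$$

*Proof.* Partition $\mathsf X$ into countably many bounded Borel sets on which $\iota$ is constant. Take them so small that each translate of the noise density by a point of $B$ varies on each set by a factor of at most $2$. On each set of positive measure, let $f$ carry normalized Lebesgue measure to Lebesgue measure on $\mathsf A$.

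Condition on the seed, on the history up to $(x_{t-1},a_{t-1})$, and on $\iota(x_t)=i$. Then $\Lambda_t$ is fixed, and $f(x_t)$ has a density bounded by $2$. The points within $k^{-1/d}/8$ of $\Lambda_t$ have volume at most $4^{-d}\le1/4$. ∎

**Definition 3.** A *$D$-ladder* consists of points $m_1,\dots,m_N$, with $N\ge2$, and numbers $R_1,\dots,R_{N-1}\ge5$. For all $i<j$, with $r=|m_i-m_j|$, we require:

- **(L1)** $DR_l\le r$ for $i\le l<j$;
- **(L2)** $D\log(j-i+1)\le r^2$;
- **(L3)** if $j<N$ and $r<DR_j$, then $\langle m_j-m_i,e\rangle\ge0$.

Its *weight* is $W=\sum_iR_i$.

Conditions (L1) and (L2) prevent shortcuts. Condition (L3) ensures that a long excursion from $m_j$ in the direction $e$ is not made more easily from a neighbor. The next two propositions are proved in Appendices B and C.

**Proposition 2.** Let $\sigma=1$ and $D\ge1$. There is a constant $C_{n,D}$ such that every bounded $\mathsf S\subset\mathbb R^n$ with $\mathcal T>C_{n,D}$ contains a $D$-ladder of weight at least $\mathcal T/C_{n,D}$.

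**Proposition 3.** Let $\sigma=1$. There is $D=D(n)$ such that, whenever $\mathsf S$ contains a $D$-ladder of weight $W$,
$$\Delta_k\ge2^{-14}\min\{1,K_2Wk^{-1/d}\}.$$

*Proof of the lower bound in Theorem 1.* Pick $m\in\mathsf S$. Take $f$ from Lemma 1, with $\iota$ constant and $B$ the closed unit ball about $m$. The model
$$F=m,\qquad c=\min\{1,K_1\|a-f(x)\|\}$$
gives $\Delta_k\ge\frac1{16}\min\{1,K_1k^{-1/d}\}$.

Next let $\varepsilon=\min\{1,K_2k^{-1/d}/8\}$, and consider
$$F=m+e\min\{\varepsilon,K_2\|a-f(x)\|\},\qquad c=\mathbf 1\{\langle x-m,e\rangle>0\}.$$
The policy $f$ has average cost $\frac12$. Every $k$-level policy pays at least $\frac12(\Phi(\varepsilon)-\frac12)\ge\varepsilon/8$ more. This gives $\Delta_k\ge c_n\min\{1,K_2\mathcal Tk^{-1/d}\}$ when $\mathcal T\le C_{n,D(n)}$. For larger $\mathcal T$, Propositions 2 and 3 give the same bound. Taking the larger of the bounds for $K_1$ and $K_2$ completes the proof. ∎

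**Remark 1.** Take $K_1=0$, $K_2=\delta$ and $k=1$, and compare $f$ with a constant action in the models above. For every $\mathsf S$ this gives drifts as in Theorem 2 with $\|\nu_G-\nu_{\tilde G}\|_{TV}\ge c_n\min\{1,\mathcal T\delta\}$. Thus the perturbation bound in Theorem 3 is also sharp for every set.

## V. Non-Gaussian Noise

The rate theorems of [1] also cover other Lipschitz noise densities. In that generality an exponential constant is necessary, even when the density is comparable to the Gaussian.

**Example 3.** Let $n=1$, let $L$ be large, and put $\varepsilon=\varphi(L)$. Take the noise density
$$g(v)=\varphi(v)+\frac\varepsilon4\sin\Bigl(\frac{\pi(v-L)}{\varepsilon}\Bigr)\mathbf 1\{|v-L|\le\varepsilon\}.$$
It is Lipschitz, with $\frac12\varphi\le g\le\frac32\varphi$, $|g'|\le2$ and $\int|g'|\le1$.

Let $U=[-L-\varepsilon,-L]$ and $V=[3L-\varepsilon,3L]$. Set $\iota=2$ on $U\cup([0,\infty)\setminus V)$ and $\iota=1$ elsewhere. With $f$ from Lemma 1, let $c=\mathbf 1\{\iota=2\}$ and
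$$F(x,a)=\begin{cases}-2L-s,\quad s=\min\{\varepsilon,\|a-f(x)\|\},&\iota(x)=1,\\ 2L,&\iota(x)=2.\end{cases}$$
Assumptions (a)–(c) hold with $\sigma=1$, $\mathsf S=\{-2L,2L\}$, $K_1=0$ and $K_2=1$. The kernel is $1$-Lipschitz in the action in total variation, and it satisfies Doeblin's condition uniformly over policies.

The noise carries $F(x,a)$ across the origin with probability $o(\varepsilon^2)$ as $L\to\infty$. Integrating $g$ over the translates of $U$ and $V$ therefore gives the switching probabilities
$$p_{1\to2}=\varepsilon^2\Bigl(1-\frac{\cos(\pi s/\varepsilon)}{2\pi}+o(1)\Bigr),\qquad p_{2\to1}=\varepsilon^2\Bigl(1-\frac1{2\pi}+o(1)\Bigr).$$
Under $f$ we have $s=0$, and the average cost is $\frac12+o(1)$.

Now suppose $k^{1/d}\le e^{L^2/2}/4$, so that $k^{-1/d}/8\ge\varepsilon$. By Lemma 1, a $k$-level policy has $s=\varepsilon$ with probability at least $\frac12$ given $\iota=1$. Its mean switching probability from $1$ to $2$ is therefore at least $\varepsilon^2(1+o(1))$. Switches in the two directions balance in the long run, so its average cost is at least $(2-\frac1{2\pi})^{-1}+o(1)$.

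Hence, for large $L$, the loss is at least $1/25$ unless $k>(e^{L^2/2}/4)^d$. With Gaussian noise, Theorem 1 shows that $(CL)^d$ levels give a smaller loss.

## VI. Conclusion

For additive Gaussian systems with bounded drift and cost, Lipschitz in the action, we determined the worst-case average-cost loss of $k$-level control for every prescribed range of the drift. The bounds match up to a constant depending on the state dimension. Rounding a stationary policy is order optimal, and memory in the coder does not improve the worst-case order.

The extremal systems are only measurable in the state, and we do not know how much a Lipschitz bound in the state would reduce the loss. It also remains to find the exact order at a fixed discount factor, and a characterization whose constants do not depend on $n$.

## Appendix

### A. Proof of Proposition 1

If $h$ is almost everywhere constant, take $\lambda=0$. Assume otherwise, and put $b=32$.

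*Step 1: Reduction to one dimension.* Let
$$\psi_m(z)=\inf\{y:P(h(m+v)\le y)\ge\Phi(z)\}.$$
This function is nondecreasing, and $\psi_m(Z)$ has the law of $h(m+v)$. Let $r=|m-m'|$. By the Neyman–Pearson lemma, $\gamma_m(B)\ge\Phi(z+r)$ implies $\gamma_{m'}(B)\ge\Phi(z)$. Applying this to the sublevel sets of $h$, and then exchanging $m$ and $m'$, gives
$$\psi_m(z-r)\le\psi_{m'}(z)\le\psi_m(z+r).\tag{7}$$

Define $u(m)=u_0(m)=E|\psi_m(Z)-H(m)|>0$ and, for $j\ge1$,
$$u_j(m)=E\bigl[|\psi_m(Z)-H(m)|;\ |Z|>b^j\bigr].$$
For a unit vector $w$, we have $\langle w,\nabla H(m)\rangle=E[\langle w,v\rangle(h(m+v)-H(m))]$. The monotone coupling maximizes the expectation of a product, so
$$|\nabla H(m)|\le E[Z(\psi_m(Z)-H(m))]\le b\,\Sigma,\qquad\Sigma:=\sum_{j\ge0}b^ju_j(m).$$

*Step 2: Active scales.* Let $j_*\ge1$ be the least integer with $b^{j_*}\ge6\tau$. Since $P(|Z|>R)\le e^{-R^2/2}$, the terms of $\Sigma$ with $j\ge j_*$ sum to at most $e^{-9\tau^2}\operatorname{osc}h$.

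Call a pair $(m,j)$, with $m\in\mathsf M$ and $0\le j<j_*$, *active* if
$$u_{j+1}(m)\le u_j(m)/8\qquad\text{and}\qquad u_j(m)\ge b^{-2j}u(m).$$
We call $j$ its *index*. The terms of $\Sigma$ that violate the first condition sum to at most $(8/b)\Sigma$. Those that violate the second have $j\ge1$ and sum to at most $u(m)/(b-1)\le\Sigma/(b-1)$. Together these are at most $\Sigma/2$, so
$$|\nabla H(m)|\le2b\sum_{j:\,(m,j)\text{ active}}b^ju_j(m)+2b\,e^{-9\tau^2}\operatorname{osc}h.\tag{8}$$

*Step 3: Intervals of levels.* To an active pair attach the set
$$I(m,j)=\{\theta:J_m(\theta)\ge u_j(m)/4\}.$$
Write $H=H(m)$ and $u=u(m)$. The function $J_m$ is $1$-Lipschitz, unimodal and compactly supported, with maximum $u/2$ at $H$. Thus $I(m,j)$ is a compact interval containing $[H-u/4,H+u/4]$.

Suppose $j\ge1$, and let $R=b^j$. At least one of the numbers $E[(\psi_m(Z)-H)_\pm;|Z|>R]$ is at least $u_j/2$. Choose such a sign and call it the *type* of the pair. For type $+$ and $y\ge0$,
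$$J_m(H+y)\ge u_j/2-ye^{-R^2/2}.$$
Since $u_je^{R^2/2}/4\ge ue^{R^2/2}/(4R^2)\ge ue^{R^2/3}$, the interval $I(m,j)$ contains $[H,H+ue^{R^2/3}]$. Type $-$ is symmetric.

Hence, if two active pairs have the same index $j\ge1$, the same type and disjoint intervals, they can be labeled $(m,j)$ and $(m',j)$ so that
$$|H(m')-H(m)|>u(m)\exp(b^{2j}/3).\tag{9}$$

*Step 4: Nearby points.* We show that any two active pairs $(m,j)$ and $(m',j')$ with disjoint intervals satisfy
$$|H(m')-H(m)|+u(m')\le u(m)\exp\bigl(3+r^2/2+rb^{j'+1}\bigr),\qquad r=|m-m'|.\tag{10}$$
Let $y=|H(m')-H(m)|$ and $R'=b^{j'+1}$. Disjointness gives $u(m')\le4y$, and activity then gives $u_{j'+1}(m')\le y/2$.

Suppose $H(m')>H(m)$. Split $y=E[\psi_{m'}(Z)-H(m)]$ at $|Z|=R'$ and use (7):
$$y\le E\bigl[(\psi_m(Z+r)-H(m))_+;|Z|\le R'\bigr]+u_{j'+1}(m')+yP(|Z|>R').$$
The last two terms total at most $3y/4$. Since $\varphi(z)=\varphi(z+r)e^{rz+r^2/2}$, the first term is at most $\frac12u(m)e^{rR'+r^2/2}$. Therefore
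$$y+u(m')\le5y\le10\,u(m)e^{rR'+r^2/2},$$
which implies (10). If $H(m')<H(m)$, use the left inequality in (7) in the same way.

*Step 5: Packing.* Consider any finite family of active pairs with pairwise disjoint intervals. Let $n_j$ of them have index $j$. We prove that
$$\Omega:=\sum_jb^jn_j\le C\tau.\tag{11}$$
Assign to each pair a point of the path within distance $3$ of its $m$. List the pairs as $(m_l,j_l)$ in the order of these points along the path.

We first bound the number of pairs. Fix $j\le2$, and consider the pairs of index $j$ assigned to an arc of length $1$. Their mutual distances are at most $7$. Let $u_*$ be their smallest value of $u$. By (10), their values of $H$ lie in an interval of length $Cu_*$. By disjointness, these values are at least $u_*/2$ apart. So there are at most $C$ such pairs, and $n_j\le C\tau$.

For $j\ge3$, pairs assigned to an arc of length $b^{j-2}$ are at distance $r\le2b^{j-2}$. Then $3+r^2/2+rb^{j+1}<b^{2j}/3$. By (9) and (10), the arc carries at most one pair of index $j$ of each type. Thus $n_j\le2(1+\ell b^{2-j})$.

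Summing over $j<j_*$ shows that the family has at most $C\tau$ members. With $s_l=1+|m_{l+1}-m_l|$, it follows that
$$\sum_ls_l\le\ell+7\sum_jn_j\le C\tau.\tag{12}$$

We now include the weights $b^j$. Let $B_l=\max\{b^{j_l},b^{j_{l+1}}\}$. Iterating (10) along the list, in either direction, gives
$$|H(m_q)-H(m_p)|+u(m_q)\le u(m_p)\exp\sum_l(3s_l^2+bs_lB_l),\tag{13}$$
where the sum is over the steps between positions $p$ and $q$.

Fix $j\ge1$, and let $R=b^j$ and $n_{>j}=\sum_{i>j}n_i$. The pairs of index greater than $j$ cut the list into at most $1+n_{>j}$ blocks. Within a block, call the steps between two successive pairs of index $j$ and of a given type a *stretch*. There are at least $n_j-2(1+n_{>j})$ stretches, and each step lies in at most two of them.

On a stretch we have $B_l\le R$. By (9) and (13), the sum of $3s_l^2+bs_lB_l$ over a stretch is at least $R^2/3$. Hence the numbers
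$$\kappa_l(R)=\min\{1,9s_l^2/R^2\}+3b\,s_lB_lR^{-2}\,\mathbf 1\{B_l\le R\}$$
sum to at least $1$ over each stretch. This gives
$$n_j\le2+2n_{>j}+2\sum_l\kappa_l(b^j).$$
Multiply by $b^j$ and sum over $1\le j<j_*$. Summing geometric series gives
$$\sum_{j<j_*}b^j\le12\tau,\qquad\sum_jb^jn_{>j}\le\frac{\Omega}{b-1},\qquad\sum_jb^j\kappa_l(b^j)\le Cs_l.$$
Therefore $\Omega\le n_0+24\tau+\frac2{31}\Omega+C\sum_ls_l$, and (12) yields (11).

*Step 6: The measure.* We use the standard duality between packing and piercing intervals. Let $\Psi(\theta)$ be the supremum of $\Omega$ over families as in Step 5 whose intervals lie in $(-\infty,\theta)$. The function $\Psi$ is nondecreasing, with values in $[0,C\tau]$. Let $\lambda_0$ be its Stieltjes measure.

If $I(m,j)=[\theta_1,\theta_2]$, then $\Psi(\theta)\ge\Psi(\theta_1)+b^j$ for every $\theta>\theta_2$. Hence $\lambda_0(I(m,j))\ge b^j$.

Fix $m$ and let $j$ range over its active indices. The largest of a set of distinct powers of $b$ is at least half their sum, so
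$$\int J_m\,d\lambda_0=\int_0^\infty\lambda_0(J_m\ge y)\,dy\ge\frac12\int_0^\infty\sum_jb^j\,\mathbf 1\{y\le u_j/4\}\,dy=\frac18\sum_jb^ju_j.$$
By (8), the measure $\lambda=16b\lambda_0$ has the required properties. ∎

### B. Proof of Proposition 2

We assign the edge lengths of a spanning tree to points by the elder rule of persistent homology [11]. We then thin the points with randomly shifted grids, a device that goes back to [12].

Choose an integer $q_0$ with $n\sum_{q\ge q_0}q2^{-q}\le\frac14$, and let $D'=\max\{q_0,5nD\}$. Let $P$ be a maximal subset of $\mathsf S$ whose points are at least $D'$ apart. The balls of radius $D'$ about $P$ cover $\mathsf S$. A path through $P$, with a detour of bounded length at each point, shows that
$$\mathcal T\le2\operatorname{MST}(P)+C_{n,D}|P|.$$
If $\mathcal T$ is large, then $|P|\ge2$. Since $\operatorname{MST}(P)\ge|P|-1$, we get $\mathcal T\le C_{n,D}\operatorname{MST}(P)$ after enlarging the constant.

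Call the lexicographically largest point of a finite set its *top*, and let $p^*$ be the top of $P$. For $p\ne p^*$, let $\alpha(p)$ be the least $r$ such that $p$ is not the top of its $r$-cluster. Each cluster has exactly one top, so (1) gives
$$\sum_{p\ne p^*}\alpha(p)=\operatorname{MST}(P).$$

For each integer $q\ge q_0$, choose $\omega_q$ uniformly in $[0,2^q]$. Delete every point of $P$ that has a coordinate in $\omega_q+[0,q]+2^q\mathbb Z$ for some $q$. A given point is deleted with probability at most $\frac14$, so $p$ and $p^*$ both survive with probability at least $\frac12$. Hence, for some outcome, the surviving set $P'$ contains $p^*$ and satisfies
$$\sum_{p\in P'\setminus\{p^*\}}\alpha(p)\ge\tfrac12\operatorname{MST}(P).$$

Define $\alpha'$ from $P'$ in the same way as $\alpha$. Deletion only shrinks clusters, so $\alpha'\ge\alpha\ge D'$. For $r\ge D'$, an $r$-cluster $Q$ of $P'$ cannot cross the slabs with $q=\lceil r\rceil$. It therefore lies in a cube of side $2^{\lceil r\rceil}$. A unit cube contains at most one point of $P'$, so
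$$\log|Q|\le2nr\le r^2/D.\tag{14}$$

List $P'$ as $m_1,\dots,m_N$ so that every cluster, at every scale, is a block of consecutive points ending with its top. This can be done recursively: split a cluster into its maximal proper subclusters, and put the one containing the top last. Set $R_i=\alpha'(m_i)/D\ge5$ for $i<N$.

Let $i<j$ and $r=|m_i-m_j|$. The points $m_i,\dots,m_j$ all belong to one $r$-cluster $Q$. None of $m_i,\dots,m_{j-1}$ is its top, which gives (L1). Condition (L2) follows from (14). If $r<DR_j=\alpha'(m_j)$, then $m_j$ is the top of $Q$, which gives (L3). Finally, $W\ge\operatorname{MST}(P)/(2D)$. ∎

### C. Proof of Proposition 3

Throughout, $D$ is large in terms of $n$. Conditions (L1) and (L3) imply that
$$R_l\langle m_l-m_j,e\rangle\ge-|m_l-m_j|^2/D\qquad(l<N,\ j\ne l).\tag{15}$$

*Step 1: Levels.* Put $\omega_i=\min\{i,N+1-i\}^2$. Then
$$\omega_1=\omega_N=1,\qquad\sum_i1/\omega_i<4,\qquad\omega_l\le(1+|l-j|)^2\omega_j.$$
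For $i<N$, let $U_i$ be the unit ball about $m_i+R_ie$, and let $p_i=\gamma_{m_i}(U_i)\ge c_ne^{-R_i^2}$. Define
$$y_1=0,\qquad y_{i+1}=y_i+\omega_i/p_i.$$

For $i>1$ and a parameter $\vartheta_i\in[\frac12,2]$, let $V_i$ be the ball about $m_i-3e$ with
$$\gamma_{m_i}(V_i)\,(y_i-y_{i-1})=\vartheta_i\omega_i.$$
Its radius is at most $1$. Indeed, $\gamma_{m_i}(V_i)\le8p_{i-1}$, while the unit ball with the same center has measure at least $e^6p_{i-1}$ because $R_{i-1}\ge5$. Set $U_N=V_1=\emptyset$.

All these balls are disjoint. To see this, let $r=|m_l-m_j|\ge5D$. By (15), the center of $U_l$ is at least $0.9r$ from $m_j$, and by (L1) we have $R_{\min\{j,l\}}\le r/D$.

Let $C_i$ be the Voronoi cell of $m_i$, with ties broken by index and with all the balls removed. The sets $X_i=U_i\cup V_i\cup C_i$ partition $\mathsf X$. Define
$$\iota=i+1\text{ on }U_i,\qquad\iota=i-1\text{ on }V_i,\qquad\iota=i\text{ on }C_i.$$
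Let $h(x)=y_{\iota(x)}$ and $H(m)=E\,h(m+v)$.

We consider shifts $0\le s\le1/(2W)$. For these, the density of $\gamma_{m_i+se}$ on $U_i\cup V_i$ is between $\frac12$ and $2$ times that of $\gamma_{m_i}$.

*Step 2: Shortcuts are negligible.* Let $x=m_j+se+v$ and $Y=h(x)$. We show that for $l\ne j$, uniformly in $s$ and in the parameters $\vartheta_i$,
$$E\Bigl[|Y-y_j|+\bigl((Y-y_j)\langle v,e\rangle\bigr)_-\,;\ x\in X_l\Bigr]\le\frac{\omega_j}{100\,|j-l|^3}.\tag{16}$$
Let $r=|m_l-m_j|$. By (L1) and (L2),
$$|y_l-y_j|+\omega_l\le C_n\omega_je^{4r^2/D}.$$

If $x\in C_l$, the component of $v$ along $m_l-m_j$ is at least $r/2-1\ge r/3$. This has probability at most $e^{-r^2/18}$. By the Cauchy–Schwarz inequality, $C_l$ contributes at most $2|y_l-y_j|e^{-r^2/36}$ to (16).

The ratio of the densities of $\gamma_{m_j+se}$ and $\gamma_{m_l+se}$ at $x$ is
$$\exp\bigl(-r^2/2-\langle m_l-m_j,\;x-m_l-se\rangle\bigr).$$
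This is at most $e^{-r^2/4}$ on $V_l$, and also on $U_l$ by (15). Therefore
$$E[|Y-y_j|;\ x\in U_l\cup V_l]\le e^{-r^2/4}(|y_l-y_j|+6\omega_l).$$
On $V_l$, and on $U_l$ when $l<j$, we have $|\langle v,e\rangle|\le2r$. On $U_l$ with $l>j$, we have $Y>y_j$ and $\langle v,e\rangle\ge-r$. So on both balls the negative part in (16) is at most $2r|Y-y_j|$.

The left side of (16) is thus at most $C_n\omega_j\,r\,e^{4r^2/D-r^2/36}$. Since $|j-l|^3\le e^{3r^2/D}$ and $r\ge5D$, this proves (16) for large $D$. Note that the right side of (16), summed over $l\ne j$, is at most $0.03\,\omega_j$.

*Step 3: Tuning.* By construction and (16),
$$\bigl|H(m_j)-y_j-\omega_j\mathbf 1\{j<N\}+\vartheta_j\omega_j\mathbf 1\{j>1\}\bigr|\le0.03\,\omega_j.$$
Fix $\vartheta_N=1$. For $1<j<N$, the quantity $H(m_j)-y_j$ is continuous in the parameters. It is positive when $\vartheta_j=\frac12$ and negative when $\vartheta_j=2$.

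The Poincaré–Miranda theorem [13] states that a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. We can therefore choose the parameters so that
$$H(m_j)=y_j\qquad(1<j<N).$$
The numbers $b_1=H(m_1)-y_1$ and $b_N=y_N-H(m_N)$ lie in $[\frac12,2]$.

Next, $\frac d{ds}H(m_j+se)=E[(Y-y_j)\langle v,e\rangle]$. For $j<N$, the ball $U_j$ contributes at least $\omega_j(R_j-2)/2$. The contribution of $V_j$ is nonnegative, and it is at least $1$ when $j=N$. The set $C_j$ contributes nothing. By (16),
$$\frac d{ds}H(m_j+se)\ge\frac{\omega_jR_j}4\quad(j<N),\qquad\frac d{ds}H(m_N+se)\ge0.\tag{17}$$

*Step 4: The control problem.* Let $\varepsilon=\min\{K_2k^{-1/d}/8,\ 1/(2W)\}$. Take $f$ from Lemma 1, with $B$ the closed unit neighborhood of $\mathsf S$. Define
$$F(x,a)=m_{\iota(x)}+e\min\{\varepsilon,K_2\|a-f(x)\|\},$$
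$$c(x)=\tfrac12+\tfrac14\bigl(b_N\mathbf 1\{\iota(x)=N\}-b_1\mathbf 1\{\iota(x)=1\}\bigr).$$
Assumptions (a)–(c) hold.

Write $\iota_t=\iota(x_t)$, $Y_t=h(x_t)$ and $\xi_t=H(F(x_t,a_t))-H(m_{\iota_t})$. By (17), $\xi_t\ge0$. Given the history up to $(x_t,a_t)$, the increment $Y_{t+1}-Y_t$ has mean
$$b_1\mathbf 1\{\iota_t=1\}-b_N\mathbf 1\{\iota_t=N\}+\xi_t.\tag{18}$$
Under the policy $f$ we have $\xi_t=0$. Since $h$ is bounded, summing (18) shows that $f$ has average cost $\frac12$.

Now fix $\pi\in\Pi_k$. Choose a sequence of horizons along which the time averages of the expectations of the finitely many bounded quantities used below converge. Denote the limits by $\bar E$. Put
$$\nu_i=\bar E\,\mathbf 1\{\iota_t=i\},\qquad z_i=\omega_i\nu_i,\qquad z=b_N\nu_N,\qquad\bar\xi=\bar E\xi_t.$$
By (18), $\bar\xi=b_N\nu_N-b_1\nu_1$. Hence $w_A(\pi,\mu)\ge\frac12+\bar\xi/4$.

By Lemma 1, the shift equals $\varepsilon$ with probability at least $\frac12$ given $\iota_t=i$. Together with (17), this gives
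$$\bar\xi\ge\frac\varepsilon8\sum_{i<N}z_iR_i.\tag{19}$$

*Step 5: A policy with small loss cannot avoid any level.* For $i<N$, define the overshoot
$$O_{i,t}=\begin{cases}(Y_{t+1}-y_i)_+,&\iota_t\le i,\\ (y_i-Y_{t+1})_+,&\iota_t>i.\end{cases}$$
Then
$$(Y_{t+1}-y_i)_+-(Y_t-y_i)_+=\mathbf 1\{\iota_t>i\}(Y_{t+1}-Y_t)+O_{i,t}.$$
The left side averages to zero, so (18) yields
$$z-\bar\xi\le\bar E\,O_{i,t}\le z.\tag{20}$$

The event $\{\iota_t=i,\ x_{t+1}\in U_i\}$ contributes between $z_i/2$ and $2z_i$ to $\bar E\,O_{i,t}$. Any other nonzero overshoot has $\iota_t=j$ and $x_{t+1}\in X_l$ for some $l\ne j$, with $i$ between $j$ and $l$ inclusive. Its size is at most $|Y_{t+1}-y_j|$. There are at most $4q$ such ordered pairs $(j,l)$ with $|j-l|=q$, and $\sum_q4q^{-2}<7$. By (16),
$$z_i/2\le\bar E\,O_{i,t}\le2z_i+0.07\max_jz_j.\tag{21}$$

From (20) and (21) we get $z_i\le2z$ for $i<N$. Also $z_N=\nu_N\le2z$. Hence $1=\sum_iz_i/\omega_i\le8z$.

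If $\bar\xi\ge z/2$, then $\bar\xi\ge\frac1{16}$. Otherwise (20) and (21) give $z/2\le2z_i+0.14z$, so $z_i\ge z/8\ge\frac1{64}$ for every $i<N$. Then (19) gives $\bar\xi\ge\varepsilon W/512$. Since $\varepsilon W\le\frac12$, this last bound holds in both cases. Therefore
$$w_A(\pi,\mu)-\tfrac12\ge\frac{\varepsilon W}{2048}\ge2^{-14}\min\{1,K_2Wk^{-1/d}\}.\qquad∎$$

## References

[1] N. Saldi, T. Linder, and S. Yüksel, "Quantized stationary control policies in Markov decision processes," arXiv:1310.5770, 2013.

[2] N. Saldi, S. Yüksel, and T. Linder, "Near optimality of quantized policies in stochastic control under weak continuity conditions," *J. Math. Anal. Appl.*, vol. 435, 2016.

[3] N. Saldi, S. Yüksel, and T. Linder, "On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces," *Math. Oper. Res.*, vol. 42, 2017.

[4] A. D. Kara and S. Yüksel, "Approximations and learning for continuous state and action MDPs under average cost criteria," arXiv:2308.07591.

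[5] A. Yu. Mitrophanov, "Sensitivity and convergence of uniformly ergodic Markov chains," *J. Appl. Probab.*, vol. 42, 2005.

[6] D. Rudolf and N. Schweizer, "Perturbation theory for Markov chains via Wasserstein distance," *Bernoulli*, vol. 24, 2018.

[7] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[8] E. Solan, "Continuity of the value of competitive Markov decision processes," *J. Theoret. Probab.*, vol. 16, 2003.

[9] E. Thiede, B. Van Koten, and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[10] I. Gihman and A. Skorohod, *Controlled Stochastic Processes*. Springer, 1979.

[11] H. Edelsbrunner and J. Harer, *Computational Topology: An Introduction*. Amer. Math. Soc., 2010.

[12] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

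[13] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.
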